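# An exact curvature condition for parallel overrelaxation learning on Hilbert spaces

Claude

*Autonomous unpublished manuscript*

This paper studies how far Zhao's convergence theorem for parallel overrelaxation backpropagation extends when the weights are updated one coordinate at a time in $\ell^2$. We consider $p$ nonnegative error functionals whose curvatures, apart from a weight decay $\lambda\ge0$, are dominated by operators with singular values at most $s_1\ge s_2\ge\cdots$. The learning rates satisfy the Robbins–Monro conditions and are at most $1/(4p(\lambda+s_1))$. If $p\ge2$ or $\lambda>0$, the theorem holds for this whole class if and only if the Matsaev condition $\sum_k s_k/k<\infty$ holds. For $p\ge2$, the counterexamples are convex quadratics whose error is unbounded from generic initial weights. One pair of quadratics, with Hessians arbitrarily close to the identity, defeats all such learning rates. For nearly isotropic quadratics on $\mathbb R^m$, $p\ge2$ and power-law rates, we also find the order of the logarithm of the worst transient growth.

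**Keywords:** functional data; overrelaxation backpropagation; convergence; triangular truncation; Matsaev ideal

## 1. Introduction

Neural networks that learn from functional data have weights in a Hilbert space, so their training algorithms need a convergence theory in infinite dimensions. On Euclidean spaces, Mangasarian and Solodov [1] proved deterministic convergence of serial and parallel backpropagation (BP). De Leone *et al.* [2] studied an overrelaxation variant, in which each new weight is used as soon as it has been computed. Zhao [3] carried the parallel overrelaxation algorithm to a direct sum $\mathcal H^m$ of Hilbert spaces. For errors that are bounded below and have bounded Lipschitz gradients, and for learning rates with

$$\sum_i\alpha_i=\infty,\qquad \sum_i\alpha_i^2<\infty,\tag{1.1}$$

Theorem 3.4 of [3] states that the error converges, its gradient tends to zero, and accumulation points are stationary.

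That theorem updates each Hilbert-valued weight as a whole, and the constant in its proof grows with the number $m$ of blocks. If a weight function is represented by its coefficients and these are overrelaxed, then $m$ is arbitrarily large or infinite. It is natural to ask whether the theorem survives.

The dependence on $m$ has mostly been studied for a single objective. For a quadratic, Oswald [4] showed that overrelaxation slows down by at most a factor of order $\log^2m$, and that a logarithmic loss can occur. Oswald and Zhou [5] replaced $m$ by the rank, and Sun and Hong [6] treated quadratics with separable penalties. The nonquadratic bounds in [6–8] involve constants of order $m$ in the worst case. Griebel and Oswald [9] allowed infinitely many blocks, chosen greedily or randomly. In the cyclic results just cited, a large $m$ costs only speed.

We show that infinitely many blocks can destroy convergence, and we find the exact condition on the singular values of the curvature that prevents this. Under the step bound (2.3) below, the results are as follows.

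- If $\sum s_k/k<\infty$, the conclusions of [3] hold for any number of blocks (Theorem 3.3).
- If $\sum s_k/k=\infty$, no rates satisfying (1.1) work for the whole class. Two convex quadratics can make the error unbounded (Theorem 4.4). With positive weight decay, the algorithm can even miss the minimum of a single smooth strongly convex functional (Theorem 4.7).
- For two nearly isotropic quadratics on $\mathbb R^m$ and rates proportional to $(i+1)^{-\gamma}$, $0<\gamma<1$, the worst transient growth is $\exp\bigl(\Theta((\log m)^{(1-\gamma)/\gamma})\bigr)$ (Theorem 4.3).

The condition $\sum s_k/k<\infty$ defines Matsaev's ideal [10]. It is classical that this ideal governs the boundedness of triangular truncation [11, 12]. Our Lemma 3.1 is a nonlinear form of that bound, proved by the mass bisection familiar from Christ and Kiselev [13]. Unbounded truncation alone does not imply failure of the algorithm (Remark 4.9), so the counterexamples need further constructions. One of them moves a vector through infinitely many planes with summable loss, an idea used for projection methods by Hundal [14] and by Kopecká and Paszkiewicz [15].

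Section 2 defines the functionals and the algorithm. Section 3 proves the convergence theorem. Section 4 gives the lower bounds and counterexamples, and Section 5 concludes.

## 2. Parallel overrelaxation with infinitely many blocks

### 2.1. Error functionals

Let $\mathcal W$ be a finite or countable orthogonal sum of real Hilbert spaces, called blocks. We write $w_k$ and $\nabla_kf$ for block components and $P_k$ for the projection onto the first $k$ blocks, with $P_0=0$. On $\mathbb R^m$ and $\ell^2$, the blocks are the scalar coordinates in their natural order.

The singular values of a bounded operator are $s_k(K)=\inf\{\|K-F\|:\operatorname{rank}F<k\}$. For $K\ge0$, put $\|w\|_K^2=\langle Kw,w\rangle$.

**Definition 2.1**
Let $\lambda\ge0$, and let $s=(s_k)_{k\ge1}$ be nonnegative and nonincreasing, with $L=\lambda+s_1>0$. Put $\|s\|_\omega=\sum_ks_k/k$. The class $\mathcal F(\lambda,s)$ consists of the differentiable functionals $f(w)=\frac\lambda2\|w\|^2+\psi(w)$ for which some $K\ge0$, with $s_k(K)\le s_k$ for all $k$, satisfies

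$$|\langle\nabla\psi(w)-\nabla\psi(v),h\rangle|\le\|w-v\|_K\|h\|_K\qquad(w,v,h\in\mathcal W).\tag{2.1}$$

**Remark 2.2**
Every such $f$ has an $L$-Lipschitz gradient. For $\psi\in C^2$, condition (2.1) is equivalent to $-K\le\nabla^2\psi\le K$. The choice $\lambda=0$, $s_k\equiv L$ gives the class $LC^1_L$ of [3]. A functional in $LC_L^1$ that depends on only finitely many bounded linear forms admits a $K$ of finite rank.

### 2.2. The algorithm

A *sweep* for $f$ with rate $\alpha$ replaces $w$ by $w+d$, where

$$d_k=-\alpha\nabla_kf(w+P_{k-1}d),\qquad k=1,2,\dots\tag{2.2}$$

Let $\phi_1,\dots,\phi_p\in\mathcal F(\lambda,s)$. Partition $\{1,\dots,p\}$ into nonempty ordered sets $J_1,\dots,J_T$ of sizes $n_1,\dots,n_T$. As in [3, (3.1)], the objective is

$$\phi=\sum_{\mu=1}^pc_\mu\phi_\mu,\qquad c_\mu=n_l/p\quad(\mu\in J_l).$$

**Algorithm 2.3**
Start with $w^0\in\mathcal W$. Given $w^i$, processor $l$ starts from $w^i$ and performs successive sweeps with rate $\alpha_i$ for the $\phi_\mu$, $\mu\in J_l$. If its result is $w^{i,l}$, set

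$$w^{i+1}=\mathcal E_{\alpha_i}(w^i):=\sum_{l=1}^T\frac{n_l}p\,w^{i,l}.$$

On $\mathcal H^m$, this is Algorithm 3.1 of [3] without its stopping test. Throughout the paper, we assume

$$0<\alpha_i\le\frac1{4pL}.\tag{2.3}$$

The next lemma shows that infinite sweeps are then well defined. Put $g(w)=\max_\mu\|\nabla\phi_\mu(w)\|$.

**Lemma 2.4**
Every sweep in the epoch starting at $w$ has $d\in\mathcal W$ and $\|d\|\le2\alpha g(w)$. In particular, $\|\mathcal E_\alpha(w)-w\|\le2p\alpha g(w)$.

*Proof*
Consider a sweep for $f$ starting at $v$. Apply the Taylor estimate for a Lipschitz gradient to each block update, and then to the total displacement. This gives

$$\Bigl(\frac1\alpha-\frac L2\Bigr)\|P_nd\|^2\le f(v)-f(v+P_nd)\le\|\nabla f(v)\|\,\|P_nd\|+\frac L2\|P_nd\|^2.\tag{2.4}$$

Hence $\|d\|\le\frac43\alpha g(v)$. Since $g$ is $L$-Lipschitz, each sweep multiplies it by at most $1+1/(3p)$. The claim follows from $\frac43e^{1/3}<2$. □

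## 3. Convergence under the Matsaev condition

We first compare a sweep with a gradient step, uniformly in the number of blocks.

**Lemma 3.1**
Let $f\in\mathcal F(\lambda,s)$ with $\|s\|_\omega<\infty$, and let $w,d\in\mathcal W$. Put $e_k=\nabla_kf(w+P_{k-1}d)-\nabla_kf(w)$. Then $\|e\|\le4\|s\|_\omega\|d\|$.

*Proof*
The weight decay contributes nothing to $e$. It suffices to prove $\langle e,h\rangle\le4\|s\|_\omega\|d\|^2$ for every $n$ and every $h=P_nh$ with $\|h\|=\|d\|$.

Put $g_k=\nabla\psi(w+P_kd)$. For an interval $I=\{a+1,\dots,b\}$, let $P_I=P_b-P_a$ and

$$F(I)=\sum_{k\in I}\langle g_{k-1}-g_a,h_k\rangle,\qquad\nu(I)=\|P_Id\|^2+\|P_Ih\|^2.$$

Choose $c\in I$ such that $I^-=\{k\in I:k<c\}$ and $I^+=\{k\in I:k>c\}$ both have mass at most $\nu(I)/2$. Then

$$F(I)=F(I^-)+F(I^+)+\langle g_{c-1}-g_a,h_c\rangle+\langle g_c-g_a,P_{I^+}h\rangle.$$

By (2.1), the last two terms total at most

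$$2\|P_IKP_I\|\,\|P_Id\|\,\|P_Ih\|\le\|P_IKP_I\|\,\nu(I).$$

Apply this splitting repeatedly, starting from $\{1,\dots,n\}$, until all intervals are empty. Generation $j\ge0$ has at most $2^j$ disjoint intervals, each of mass at most $2^{1-j}\|d\|^2$. Unit vectors supported on these intervals are orthonormal. Ky Fan's inequality therefore bounds the sum of $\|P_IKP_I\|$ over the generation by $s_1+\dots+s_{2^j}$. Consequently,

$$\langle e,h\rangle\le\|d\|^2\sum_{j\ge0}2^{1-j}\sum_{k\le2^j}s_k\le4\|d\|^2\sum_k\frac{s_k}k.\qquad\square$$

**Lemma 3.2**
If $\|s\|_\omega<\infty$, then

$$\|\mathcal E_\alpha(w)-w+\alpha\nabla\phi(w)\|\le p\,(2pL+8\|s\|_\omega)\,\alpha^2g(w).$$

*Proof*
We have $\mathcal E_\alpha(w)-w=\sum_\mu c_\mu d^\mu$, where $d^\mu$ is the displacement in the sweep for $\phi_\mu$. That sweep starts within $2p\alpha g(w)$ of $w$. Lemmas 2.4 and 3.1 give

$$\|d^\mu+\alpha\nabla\phi_\mu(w)\|\le(2pL+8\|s\|_\omega)\alpha^2g(w).$$

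Sum over $\mu$, using $c_\mu\le1$. □

**Theorem 3.3**
Let $\phi_\mu\in\mathcal F(\lambda,s)$ with $\|s\|_\omega<\infty$. Suppose either that every $\phi_\mu$ is bounded below, or that $\phi$ is bounded below and every $\nabla\phi_\mu$ is bounded. Under (1.1) and (2.3), every sequence generated by Algorithm 2.3 has the following properties:

1. $\phi(w^i)$ converges;
2. $\|\nabla\phi(w^i)\|\to0$;
3. every norm accumulation point of $(w^i)$ is stationary for $\phi$.

*Proof*
We use the perturbed descent argument of [1, 16]. Put $\Delta_i=1+\phi(w^i)-\inf\phi$ and $b_i=\|\nabla\phi(w^i)\|$. In both cases $g(w^i)^2\le C\Delta_i$. In the first case, this follows from $\|\nabla\phi_\mu\|^2\le2L(\phi_\mu-\inf\phi_\mu)$.

Since $\nabla\phi$ is $pL$-Lipschitz, Lemmas 2.4 and 3.2 yield

$$\Delta_{i+1}\le(1+C\alpha_i^2)\Delta_i-\alpha_ib_i^2.$$

Thus $\Delta_i$ converges and $\sum\alpha_ib_i^2<\infty$. It follows that $|b_{i+1}-b_i|\le C\alpha_i$, so

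$$\sum_i|b_{i+1}^3-b_i^3|\le\sum_i3C\alpha_i(b_i+C\alpha_i)^2<\infty.$$

Hence $b_i$ converges, and its limit is zero because $\sum\alpha_i=\infty$. Property 3 follows by continuity. □

**Remark 3.4**
The smoothness and gradient bounds in [3, Theorem 3.4] are stated for $\phi$, but its proof applies them to the individual $\phi_\mu$, as we do. Ordinary BP is the case of one block. Then $e=0$ in Lemma 3.1, and no condition on $\|s\|_\omega$ is needed.

## 4. Lower bounds and counterexamples

We write $\iota=\sqrt{-1}$ and identify each complex coordinate with two consecutive real coordinates. Multiplicities and singular values are counted over $\mathbb R$. Tensor products carry the lexicographic order.

Let $\mathcal T(G)$ be the strictly lower triangular part of a Hermitian matrix $G$. Since $G_{kk}$ is real, changing $\operatorname{Re}w_k$ does not affect $\operatorname{Im}(Gw)_k$. The real sweep for $\frac12\langle Gw,w\rangle$ is therefore

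$$d=-\alpha(I+\alpha\mathcal T(G))^{-1}Gw.\tag{4.1}$$

The Hermitian part of $\mathcal T(G)$ is $(G-\operatorname{diag}G)/2$. Thus, if $\alpha\|G\|\le1/2$, the inverse in (4.1) has norm at most $2$ and nonnegative Hermitian part.

When all $\phi_\mu$ are quadratic forms, $\mathcal E_\alpha$ is linear and we write $w^i=\Pi_iw^0$. Lemma 2.4 gives

$$\|\mathcal E_\alpha-I\|\le2pL\alpha\le\tfrac12,\qquad\|\Pi_i\|\le2^i,\qquad\|\Pi_i^{-1}\|\le2^i.\tag{4.2}$$

### 4.1. An unstable pair of quadratics

The first lemma gives a small matrix that annihilates a vector on which its triangular part acts almost as a large imaginary scalar.

**Lemma 4.1**
Let $\sigma_1\ge\dots\ge\sigma_q>0$ and $t=\frac{\sqrt3}{18}\sum_j\sigma_j$. There are a Hermitian $H\ge0$ on $\mathbb C^{3^q}$ and a unit vector $u$ such that $Hu=0$ and

$$\|\mathcal T(H)u-\iota tu\|\le7\sqrt{\sigma_1t},\qquad\|\mathcal T(H)^*u+\iota tu\|\le7\sqrt{\sigma_1t}.\tag{4.3}$$

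Moreover, $s_k(H)=\sigma_j$ for $3^{j-1}\le k<3^j$, and $s_k(H)=0$ for $k\ge3^q$.

*Proof*
Let $\zeta=e^{2\pi\iota/3}$. Define projections on $\mathbb C^3$ by $E_{xy}=1/3$ and $Z_{xy}=\zeta^{x-y}/3$, for $x,y\in\{0,1,2\}$. Let $u=3^{-q/2}\mathbf 1$ and

$$H=\sum_{j=1}^q\sigma_j\,I^{\otimes(j-1)}\otimes Z\otimes E^{\otimes(q-j)}.$$

Since $ZE=0$, the tensor products are mutually orthogonal projections that annihilate $u$. Their real ranks are $2\cdot3^{j-1}$, which gives the singular values.

Summing the entries to the left of the diagonal in row $x=(x_1,\dots,x_q)$ gives

$$(\mathcal T(H)\mathbf 1)(x)=\sum_j\sigma_j\beta(x_j)+\frac13\sum_{r\ge1}3^{-r}\sum_{j\le q-r}\sigma_jx_{j+r},$$

where $\beta(0)=0$, $\beta(1)=\zeta/3$ and $\beta(2)=-1/3$. Regard the digits as independent and uniform, and put $|\sigma|=(\sum\sigma_j^2)^{1/2}$. The expression has mean $\iota t-\frac16\sum_j\sigma_j3^{j-q}$. Its two terms have standard deviations at most $|\sigma|/3$ and $|\sigma|/6$. Hence

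$$\|\mathcal T(H)u-\iota tu\|\le\sigma_1/4+|\sigma|/2\le|\sigma|.$$

Also $\mathcal T(H)^*u=-\mathcal T(H)u-(\operatorname{diag}H)u$, so the second norm in (4.3) is at most $2|\sigma|$. Finally, $|\sigma|^2\le11\sigma_1t$. □

We use $H$ to confine each of two sweeps, approximately, to one direction of a plane. Along these directions, two convex quadratics have the same derivatives as one indefinite quadratic. The algorithm then descends a saddle.

**Lemma 4.2**
Let $p\ge2$, $\lambda\ge0$ and $\kappa>0$. There is $\eta\in(0,\kappa]$, depending only on these numbers, with the following property. For every $H$ from Lemma 4.1 with $\sigma_1\le\eta$, there are matrices $D_\pm\ge0$ on $\mathbb R^{4\cdot3^q}$ such that:

(a) the nonzero eigenvalues of each are $2\kappa,2\kappa$ and those of $H$;

(b) if $G_\pm=\lambda I+D_\pm$,

$$\phi_1=\tfrac12\langle G_+w,w\rangle,\qquad\phi_2=\dots=\phi_p=\tfrac12\langle G_-w,w\rangle,\qquad G=\nabla^2\phi,\tag{4.4}$$

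and the rates satisfy (2.3) with $L=\lambda+2\kappa$, then

$$\min\Bigl\{\|\Pi_N\|,\frac p\kappa\|G\Pi_N\|\Bigr\}\ge2^{-i_0}\exp\Bigl(\frac\eta4\sum_{i=i_0}^{N-1}\alpha_i\Bigr)\tag{4.5}$$

whenever $i_0\le N$ and $1/(\eta t)\le\alpha_i\le\eta$ for $i_0\le i<N$.

*Proof*
Take $\eta\le\min\{1,\kappa,1/(4pL)\}$. Implied constants below depend only on $p,\lambda,\kappa$. Put

$$\vartheta=\frac\kappa{\lambda+\kappa},\quad X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad A=\begin{pmatrix}1-\vartheta^2/2&0\\0&-1\end{pmatrix},\quad v_\pm=\begin{pmatrix}1\\\pm\vartheta/2\end{pmatrix}.$$

Let $Q_\pm$ be the orthogonal projection onto $\mathbb Cv_\pm$. Since $(I\mp\vartheta X)v_\pm=Av_\pm$,

$$Q_\pm(I\mp\vartheta X)=Q_\pm A.\tag{4.6}$$

On $\mathbb C^{3^q}\otimes\mathbb C^2$, define

$$D_\pm=\kappa\,uu^*\otimes(I\mp X)+H\otimes(I-Q_\pm).$$

Then (a) holds because $Hu=0$. Write $w=u\otimes x+z$ with $z\perp u\otimes\mathbb C^2$, and set

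$$\tilde w=u\otimes Ax+z,\qquad V(w)=-\langle w,\tilde w\rangle=|x_2|^2-(1-\vartheta^2/2)|x_1|^2-\|z\|^2.$$

Suppose $1/(\eta t)\le\alpha\le\eta$, so that $t\ge\eta^{-2}$. Put $W=(I+\alpha\mathcal T(H))^{-1}$. From

$$(1+\iota\alpha t)Wu=u-\alpha W(\mathcal T(H)u-\iota tu)$$

we obtain $\|Wu\|\le1/(\alpha t)+14\sqrt{\sigma_1/t}\le15\eta$. Likewise, $\|W^*u\|\le15\eta$.

The matrix $\mathcal T(G_\pm)$ differs from $\mathcal T(H)\otimes(I-Q_\pm)$ by

$$(\operatorname{diag}H)\otimes\mathcal T(I-Q_\pm)+\kappa\,\mathcal T\bigl(uu^*\otimes(I\mp X)\bigr).$$

This has norm $O(1)$, since truncation does not increase the Hilbert–Schmidt norm. The resolvent identity gives

$$R_\pm:=(I+\alpha\mathcal T(G_\pm))^{-1}=R_\pm^0+O(\eta),\qquad R_\pm^0=I\otimes Q_\pm+W\otimes(I-Q_\pm).$$

Furthermore,

$$G_\pm w=(\lambda+\kappa)\,u\otimes(I\mp\vartheta X)x+\lambda z+O(\eta\|w\|).$$

Expand $\langle R_\pm G_\pm w,\tilde w\rangle$. The mixed terms of $I\otimes Q_\pm$ vanish, and the terms containing both $W$ and $u$ are $O(\eta\|w\|^2)$. Also $\operatorname{Re}\langle R_\pm^0z,z\rangle\ge0$. By (4.6),

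$$\operatorname{Re}\langle R_\pm G_\pm w,\tilde w\rangle\ge(\lambda+\kappa)\|Q_\pm Ax\|^2-O(\eta\|w\|^2).$$

With $c_+=c_1$ and $c_-=c_2+\dots+c_p$, both at least $1/p$, we have

$$\mathcal E_\alpha=I-\alpha(c_+R_+G_++c_-R_-G_-)+O(\alpha^2).$$

The matrix $A$ is invertible and $v_+,v_-$ are independent. Hence there are $b,C>0$, depending only on $p,\lambda,\kappa$, such that

$$V(\mathcal E_\alpha w)-V(w)\ge\alpha\bigl(b\|x\|^2-C\eta\|w\|^2\bigr).$$

If $V(w)\ge0$, then $\|w\|^2\le2\|x\|^2$ and $V(w)\le\|x\|^2$. Requiring also $\eta\le b/(2C+1)$, we get $V(\mathcal E_\alpha w)\ge(1+\eta\alpha)V(w)$ for such $w$.

By (4.2), some $w^0$ with $\|w^0\|\le2^{i_0}$ has $w^{i_0}=u\otimes(0,1)^\top$. Then $V(w^N)\ge\prod_{i=i_0}^{N-1}(1+\eta\alpha_i)$. The subspace $u\otimes\mathbb C^2$ reduces $G$, and $G\ge(2\kappa/p)I$ there. Thus both $\|w^N\|^2$ and $(p/\kappa)^2\|Gw^N\|^2$ are at least $V(w^N)$, which proves (4.5). □

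### 4.2. Several error functionals

We first stay in the finite setting of [3].

**Theorem 4.3**
Fix $p\ge2$, a partition, $0<\varepsilon\le1$, and nonincreasing rates $\alpha_i\to0$ satisfying (2.3) with $L=1+\varepsilon$. Let $\Lambda_m$ be the supremum of $\|w^i\|/\|w^0\|$ over all $i$, all $w^0\ne0$, and all $\phi_\mu=\frac12\langle G_\mu w,w\rangle$ on $\mathbb R^m$ with $I\le G_\mu\le(1+\varepsilon)I$. Put $\tau(x)=\sum_{i:\alpha_i\ge x}\alpha_i$. There are $c,C>0$, independent of $m\ge12$, such that

$$c\,\tau\Bigl(\frac C{\log m}\Bigr)-C\le\log\Lambda_m\le C\,\tau\Bigl(\frac c{\log m}\Bigr).$$

In particular, for $\alpha_i=a(i+1)^{-\gamma}$ and $m\to\infty$,

$$\log\Lambda_m\asymp\begin{cases}(\log m)^{(1-\gamma)/\gamma},&0<\gamma<1,\\ \log\log m,&\gamma=1.\end{cases}$$

*Proof*
The functionals belong to $\mathcal F(1,s)$, where $s_k=\varepsilon$ for $k\le m$ and $s_k=0$ otherwise. Since $I\le\nabla^2\phi\le pLI$, Lemma 3.2 gives $\|\mathcal E_\alpha\|\le1-\alpha+C\alpha^2\log m$. This is at most $1$ for $\alpha<c/\log m$. Applying (4.2) to the other epochs proves the upper bound.

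For the lower bound, use Lemma 4.2 with $\lambda=1$, $\kappa=\varepsilon/2$, $\sigma_j=\eta$ and $q=\lfloor\log_3(m/4)\rfloor$. Extend $D_\pm$ by zero to $\mathbb R^m$. Then $t\ge c\log m$. In (4.5), let $i_0$ be the first index with $\alpha_{i_0}\le\eta$, and let $N\ge i_0$ be the first index with $\alpha_N<1/(\eta t)$. The bound follows because $i_0$ is independent of $m$. □

On the same problems, ordinary BP decreases $\|w^i\|$ at every epoch. The growth is therefore caused by overrelaxation.

**Theorem 4.4**
Fix $p\ge2$, a partition, $\lambda\ge0$, and $s$ with $\|s\|_\omega=\infty$. Let the rates satisfy (2.3), $\alpha_i\to0$ and $\sum\alpha_i=\infty$. There are $D_\pm\ge0$ on $\ell^2$, with $s_k(D_\pm)\le s_k$, such that the quadratics (4.4) have the following properties.

(a) For a dense $G_\delta$ set of initial weights,
$$\limsup_i\phi(w^i)=\limsup_i\|\nabla\phi(w^i)\|=\infty.$$

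(b) If $\lambda>0$, some initial weight gives $\liminf\|w^i\|=0$ and $\limsup\|w^i\|=1$.

If $\inf_ks_k>0$, one pair $D_\pm$ works for all such sequences of rates.

*Proof*
We construct $D_\pm$ as direct sums over consecutive finite groups of coordinates. Suppose that the first $n-1$ groups occupy $M$ real coordinates. For group $n$, apply Lemma 4.2 with

$$2\kappa=s_{M+2},\qquad\sigma_j=\min\{\eta,s_{M+2+3^j}\}.$$

The $k$th eigenvalue on this group is at most $s_{M+k}$. Hence the direct sums satisfy $s_k(D_\pm)\le s_k$. By Cauchy condensation, $\sum_j\sigma_j=\infty$, so $t\to\infty$ as $q\to\infty$.

Choose $i_0$ such that $\alpha_i\le\eta$ for all $i\ge i_0$. Next choose $N$ so that the right side of (4.5) exceeds $np/\kappa$. Finally choose $q$ so that $1/(\eta t)\le\min_{i<N}\alpha_i$. If $\mathcal X_n$ is the coordinate space of group $n$, these choices give

$$\sup_i\bigl\|G\Pi_i|_{\mathcal X_n}\bigr\|\longrightarrow\infty\qquad(n\to\infty).\tag{4.7}$$

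If $\inf s_k>0$, instead use $2\kappa=\inf s_k$, $\sigma_j=\eta$ and $q=n$. This choice does not involve the rates. For any given rates and any $N\ge i_0$, estimate (4.5) holds on all sufficiently late groups. Thus (4.7) holds again.

The Banach–Steinhaus theorem now shows that $\sup_i\|G\Pi_iw^0\|=\infty$ on a dense $G_\delta$ set. Since $\|Gw\|^2\le2\|G\|\phi(w)$, this proves (a).

For (b), Lemma 3.2 on $\mathcal X_n$ gives $\|\mathcal E_\alpha|_{\mathcal X_n}\|\le1-\lambda\alpha+C_n\alpha^2$. Therefore $\Pi_i\to0$ on each $\mathcal X_n$. By (4.7), there are $x_n\in\mathcal X_n$ with $\max_i\|\Pi_ix_n\|=1$ and $\|x_n\|\to0$. Using (4.2), choose inductively $n_1<n_2<\cdots$ and $0=N_0<N_1<\cdots$ such that

$$\|\Pi_ix_{n_r}\|\le2^{-r}\quad\text{unless }N_{r-1}<i<N_r.$$

Take $w^0=\sum_rx_{n_r}$. For $N_{r-1}\le i<N_r$, orthogonality and dominated convergence give $\|w^i\|^2=\|\Pi_ix_{n_r}\|^2+o(1)$ as $i\to\infty$. This proves (b). □

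**Remark 4.5**
With $\lambda=1$ and $s_k\equiv\varepsilon$, the pair that works for all rates has Hessians between $I$ and $(1+\varepsilon)I$.

The bounded-gradient hypothesis of [3] does not restore convergence. All points visited in (b) lie in a ball. Compose each $\phi_\mu$ with a smooth function that is the identity on a sufficiently long interval $[0,R]$ and is eventually constant. The run is unchanged, and the new functionals have bounded Lipschitz gradients. Conclusions 1 and 2 still fail.

### 4.3. One error functional

For $p=1$, inequality (2.4) shows that the error decreases. We construct a run that moves to ever later coordinates while losing little of its error. The first step is an approximate run with artificial imaginary diagonal terms.

**Lemma 4.6**
Let $0<\alpha_i\le1/4$, $\sum\alpha_i=\infty$ and $\theta>0$. Let $B$ be a real symmetric tridiagonal matrix on $\ell^2(\mathbb N;\mathbb C)$ with zero diagonal, entries $B_{n,n+1}=b_n>0$, and $\|B\|\le1/8$. Put $A=I+B$. There are finitely supported vectors $y^i,d^i$ and matrices $\Gamma_i=\operatorname{diag}(\gamma_{i,n})\ge0$ such that

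$$\|y^i\|_A=1,\qquad\sum_i\|y^i+d^i-y^{i+1}\|\le\theta,\qquad\sum_i\alpha_i\|\rho^i\|^2\le\theta,$$

where $\rho^i=(\alpha_i^{-1}I+\iota\Gamma_i+\mathcal T(B))d^i+Ay^i$. For each fixed $i$, and for each fixed $n$, only finitely many $\gamma_{i,n}$ are nonzero.

*Proof*
Let $Y_N$ consist of the vectors with $y_n=0$ for $n>N+1$ and $(Ay)_n=0$ for $n<N$. Such a vector is determined by $x=(y_N,y_{N+1})^\top$. Eliminating the earlier coordinates gives

$$\begin{pmatrix}(Ay)_N\\(Ay)_{N+1}\end{pmatrix}=\Sigma x,\qquad\|y\|_A^2=\langle\Sigma x,x\rangle,\qquad\Sigma=\begin{pmatrix}a&b\\b&1\end{pmatrix},$$

where $b=b_N\le1/8$ and $a\ge7/8$. Let $\Omega=\operatorname{diag}(\omega_0,\omega_1)=\operatorname{diag}(a-2b^2,a^2)$. The flow $x'=\iota\Omega\Sigma x$ preserves $\|y\|_A$. The traceless part of $\Omega\Sigma$ is

$$M=\begin{pmatrix}-ab^2&b(a-2b^2)\\a^2b&ab^2\end{pmatrix},\qquad M^2=a^2b^2(a-b^2)I.$$

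At time $\Theta_N=\pi/(2ab\sqrt{a-b^2})$, the flow map is a scalar multiple of $M$. Since $(\Sigma M)_{11}=0$, it takes a vector with $y_{N+1}=0$ to one with $(Ay)_N=0$. The latter lies in $Y_{N+1}$ and has $y_{N+2}=0$. Starting from the first coordinate vector, we can therefore concatenate these arcs for $N=1,2,\dots$.

Divide the epochs into consecutive finite intervals $I_N$, and put $\tau_N=\sum_{i\in I_N}\alpha_i$. Sample arc $N$ with time steps $h_i=\Theta_N\alpha_i/\tau_N$, $i\in I_N$, to obtain the $y^i$. For $i\in I_N$, set

$$\gamma_{i,N+j}=\frac1{\omega_jh_i}\quad(j=0,1),\qquad d^i_n=y^{i+1}_n-y^i_n\quad(n\le N+1),$$

$$d^i_{N+2}=-\frac{b_{N+1}y^{i+1}_{N+1}}{\alpha_i^{-1}+\iota\gamma_{i,N+2}}.$$

Take $\gamma_{i,N+2}$ so large that $|d^i_{N+2}|\le\min\{1/\tau_N,2^{-i-1}\theta\}$. All remaining entries of $\Gamma_i$ and $d^i$ are zero. This gives the bound on the first sum.

For $n\le N+1$, the definition of $Y_N$ and Taylor's formula give $\iota\gamma_{i,n}d^i_n+(Ay^i)_n=O_N(h_i)$. Hence $\rho^i_n=O_N(h_i/\alpha_i)$ for these $n$. Moreover, $\rho^i_{N+2}=0$, $\rho^i_{N+3}=b_{N+2}d^i_{N+2}$, and the later entries vanish. Thus $\|\rho^i\|\le C_N/\tau_N$, where $C_N$ depends only on $N$ and $B$. Since $\sum\alpha_i=\infty$, we can choose the intervals with $C_N^2/\tau_N\le2^{-N}\theta$. □

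**Theorem 4.7**
Let $p=1$, $\lambda>0$ and $\|s\|_\omega=\infty$. For any rates satisfying (2.3) and $\sum\alpha_i=\infty$, there are a nonnegative, strongly convex, $C^\infty$ functional $\phi\in\mathcal F(\lambda,s)$ on $\ell^2$ and an initial weight for which the gradient norms along Algorithm 2.3 stay bounded away from zero.

*Proof*
By scaling, assume $\lambda=1$. Put $r_k=\frac12\min\{s_{2k},1/4\}$, so that $\|r\|_\omega=\infty$. Apply Lemma 4.6 with $b_n=r_{2n+2}/2$ and a small absolute constant $\theta\le1$. Note that $\pm B\le\operatorname{diag}(r_{2n})$.

*Construction.* Write a point of $\ell^2$ as $(\xi,w)$, where $\xi$ is the first real coordinate. It will record the epoch. Divide the coordinates of $w$ into consecutive groups. On group $n$, take $H_n,u_n,t_n$ from Lemma 4.1 with $\sigma_j=r_{M+3^j}$, where $M$ is the number of preceding real coordinates.

Each $t_n$ can be made arbitrarily large, and each $n$ occurs in only finitely many $\Gamma_i$. We can therefore arrange that $t_n\ge1$ and that

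$$\delta_i:=\sum_n\gamma_{i,n}t_n^{-1/2}\le1$$

lies below any prescribed positive sequence. Let $U$ be the isometry taking the $n$th coordinate vector to $u_n$, and put

$$G=I+UBU^*,\qquad K_0=\bigoplus_nH_n,\qquad H^{(i)}=\bigoplus_n\frac{\gamma_{i,n}}{t_n}H_n.$$

Let $\xi_i=\prod_{j<i}(1-\alpha_j)$. Choose smooth functions $\chi_i$, equal to $1$ near $\xi_{i+1}$, with supports in disjoint compact subintervals of $(0,1)$. Let $\chi$ be smooth, compactly supported, and equal to $1$ on $[0,2]$. Define

$$\phi(\xi,w)=\tfrac12\xi^2+\tfrac12\langle Gw,w\rangle+\tfrac12\chi(\|w\|_{K_0}^2)\sum_i\chi_i(\xi)\langle H^{(i)}w,w\rangle.$$

*Curvature.* The last term equals $F(\xi,K_0^{1/2}w)$, where

$$F(\xi,z)=\tfrac12\sum_i\chi_i(\xi)\chi(\|z\|^2)\sum_n\frac{\gamma_{i,n}}{t_n}\|z^{(n)}\|^2$$

and $z^{(n)}$ is the part of $z$ in group $n$. The derivatives of order at most $k$ of the $i$th summand are bounded by $C_{i,k}\delta_i$, with $C_{i,k}$ independent of the groups. Require $C_{i,i+2}\delta_i\le2^{-i-1}r_1$. Then $F\in C^\infty$ and $\|\nabla^2F\|\le r_1\le1$. Consequently,

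$$\pm(\nabla^2\phi-I)\le K_1+K_2,\qquad K_1=0\oplus U\operatorname{diag}(r_{2n})U^*,\qquad K_2=r_1\oplus K_0.$$

Both operators have $k$th singular value at most $r_k$. Hence $s_{2k-1}(K_1+K_2)\le2r_k\le s_{2k}$, and $\phi\in\mathcal F(1,s)$. Also $\nabla^2\phi\ge\frac34I$, and the minimum is $\phi(0)=0$.

*The run.* Put $G_i=G+H^{(i)}$. First let $w^0=Uy^0$, and obtain $w^{i+1}$ by a sweep for $\frac12\langle G_iw,w\rangle$ with rate $\alpha_i$. We have $G_iU=UA$ and $\mathcal T(UBU^*)=U\mathcal T(B)U^*$. By (4.3) and $\|d^i\|\le4$, the residual

$$\tilde\rho^i=(\alpha_i^{-1}I+\mathcal T(G_i))Ud^i+G_iUy^i$$

satisfies $\|\tilde\rho^i\|\le\|\rho^i\|+28\delta_i$.

Put $e^i=w^i-Uy^i$ and $v=w^{i+1}-w^i-Ud^i$. In complex coordinates,

$$v_k=-\alpha_i\bigl[(G_i(e^i+P_{k-1}v))_k+\tilde\rho^i_k\bigr].$$

Adding the coordinate $v_k$ to $e^i+P_{k-1}v$ changes its squared $G_i$-norm by

$$-\bigl(2/\alpha_i-(G_i)_{kk}\bigr)|v_k|^2-2\operatorname{Re}(\bar v_k\tilde\rho^i_k)\le\alpha_i|\tilde\rho^i_k|^2.$$

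Thus $\|e^i+v\|_{G_i}^2\le\|e^i\|_{G_i}^2+\alpha_i\|\tilde\rho^i\|^2$. We also have $G\le G_i\le(1+\delta_i)G$ and $e^{i+1}=e^i+v+U(y^i+d^i-y^{i+1})$. Therefore, whenever $\|e^i\|_G\le1$,

$$\|e^{i+1}\|_G^2\le\|e^i\|_G^2+C\bigl(\delta_i+\alpha_i\|\rho^i\|^2+\|y^i+d^i-y^{i+1}\|\bigr)$$

with an absolute constant $C$. Choose $\theta$ and $\sum\delta_i$ so small that $C(2\theta+\sum\delta_i)\le1/4$. Since $e^0=0$, induction gives $\|e^i\|_G\le1/2$. Hence $1/2\le\|w^i\|_G\le3/2$ for all $i$.

By Lemma 2.4, every intermediate point of these sweeps has norm at most $3$, so the cutoff $\chi$ equals $1$ near it. Each $\chi_j$ is constant near each $\xi_i$. A sweep for $\phi$ from $(\xi_i,w^i)$ therefore first replaces $\xi_i$ by $\xi_{i+1}$ and then performs exactly the sweep for $G_i$. Thus $(\xi_i,w^i)$ is a run of Algorithm 2.3, and its gradient norms are at least $\frac34\|w^i\|\ge\frac13$. □

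Theorems 3.3, 4.4 and 4.7 together give the criterion.

**Corollary 4.8**
Fix $\lambda$, $s$, $p$ and a partition, with $p\ge2$ or $\lambda>0$. Fix any rates satisfying (1.1) and (2.3). The three conclusions of Theorem 3.3 hold for all nonnegative $\phi_1,\dots,\phi_p\in\mathcal F(\lambda,s)$ on $\ell^2$ and all initial weights if and only if

$$\sum_{k=1}^\infty\frac{s_k}k<\infty.$$

For example, $s_k=(\log(k+1))^{-\beta}$, $\beta\ge0$, is sufficient exactly when $\beta>1$.

**Remark 4.9**
For a constant rate, the functional in Theorem 4.7 cannot be quadratic. If $G$ is bounded and coercive, its sweep operator $S$ is nonexpansive in $\|\cdot\|_G$ and has no nonzero fixed point. Hence $I-S$ has dense range. By (2.4), $S^i(I-S)w\to0$ for every $w$, so $S^i\to0$ strongly, even if $\mathcal T(G)$ is unbounded.

## 5. Conclusions

Under the step bound (2.3), and with at least two functionals or positive weight decay, the convergence theorem of [3] extends to infinite coordinate sweeps exactly on the classes that satisfy the Matsaev condition. Outside them, no Robbins–Monro sequence restores the theorem, although ordinary BP satisfies its conclusions on the same examples. For finitely many coordinates, the obstruction appears as transient growth that is unbounded in $m$.

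The counterexamples concern the general minimization problem for which the theorem in [3] is stated. The errors of a finite network on finitely many functional data depend on only finitely many linear forms of the weights. Whenever their gradients are Lipschitz, they fall under Theorem 3.3.
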